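# Sharp Bounds for Sensitivity Analysis of Stopping Criteria from Short Runs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a model of organ transplantation, Ren, Fu, and Marcus estimate the derivative of the discounted reward with respect to a control limit $\theta$ from runs of $n$ periods, and let $n\to\infty$. We determine what any estimator can achieve when $n$ is below the horizon $T=1/(1-\lambda)$. Suppose that rewards are normalized, the transition density is bounded by $M$ and continuous at $\theta$, and the failure rate at $\theta$ is bounded. Let $m=\lfloor M\theta\rfloor\ge1$. For small $\varepsilon$ and $C\log(T/\varepsilon)\le n\le T$, we find the number of runs needed for accuracy $\varepsilon$, in the worst case over models and initial states. Its exact order is $\varepsilon^{-2}(T/n)^m$ for kernels with increasing failure rate, and $\varepsilon^{-2}(T/n)^{4m-3}$ without that restriction. If $m\ge3$ and $(n+1)^{n+2}\le T$, no number of runs suffices.

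## 1 INTRODUCTION

A patient with a living donor is examined at regular intervals and receives the organ once a health score reaches a control limit $\theta$. To tune this limit, one needs the derivative of the expected discounted reward $V(\theta)$. With discount factor $\lambda$, the reward accrues over about $T=1/(1-\lambda)$ periods. The available sample paths, whether simulated or recorded in a follow-up study, may cover only $n\ll T$ periods. We ask how many such paths are needed.

Ren, Fu, and Marcus (2023), building on Alagoz et al. (2004), formulate the timing problem as a Markov decision process whose transition density is bounded by a constant $M$. They derive a smoothed perturbation analysis (SPA) estimator from the first $n$ periods and show that its bias vanishes as $n\to\infty$. The estimator is zero unless the control limit is reached by period $n$, so in the worst case it needs $n$ of order $T$. In their analysis, $M$ serves to justify passages to the limit, and the increasing failure rate (IFR) property is used only to study the optimal policy.

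Earlier work on long-run rewards from short runs relies on other hypotheses. Tran, Bibaut, and Kallus (2024) obtain root-$N$ estimators when the data cover the state space. Fonteneau et al. (2010) join observed transitions into artificial trajectories under Lipschitz conditions. Li, Wang, and Yang (2021) compare visit probabilities over different horizons in finite chains. The closest result is that of Dann et al. (2021). For kernels of rank $d$, they extrapolate rewards from the first $3d$ periods, with a sample bound that grows like $T^{4d}/\varepsilon^2$ for fixed $d$. Their lower bound concerns policy search and does not match this exponent. The transplantation model provides no coverage, Lipschitz constant, or finite rank.

We show that the density bound and the IFR property determine exactly what it costs to shorten the runs. Let $m=\lfloor M\theta\rfloor\ge1$. We normalize the rewards and assume that the density is continuous at $\theta$, with a bounded failure rate there. For small $\varepsilon$ and $C\log(T/\varepsilon)\le n\le T$, the worst-case number of replications needed to estimate $V'(\theta)$ within $\varepsilon$ satisfies
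$$
N_{\rm IFR}\asymp\frac1{\varepsilon^2}\Big(\frac Tn\Big)^{m},\qquad
N_{\rm all}\asymp\frac1{\varepsilon^2}\Big(\frac Tn\Big)^{4m-3},\tag{1}
$$
with and without the IFR property, respectively. The implied constants do not depend on $\varepsilon$, $n$, or $T$. The main step is a structural theorem showing that an IFR kernel with bounded density cannot keep long memory in the fine detail of the state. Unlike the bounds for monotone chains in Kamihigashi and Stachurski (2024), it concerns total variation and needs no mixing condition.

Section 2 defines the model and the estimation problem. Section 3 proves the structural results. Section 4 constructs estimators attaining (1), and Section 5 gives examples showing that no estimator does better. Section 6 concludes.

## 2 PROBLEM SETTING

The *patient state* $h_k$ lies in $[0,H]$, with larger values meaning worse health. The absorbing interval $[H_D,H]$ represents death. While the patient waits, the state moves according to a jointly measurable density $f(h'|h)$, and each period earns $c(h_k)$. Transplantation earns $r(h_k)$ and ends the process. The *control limit policy* $\pi_\theta$ transplants at the first state that is at least $\theta$. Its expected discounted reward from $h_0<\theta$ is $V(\theta)$.

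Fix $0<\theta<H_D<H$ and $M,L>0$ with $M\theta\ge1$ and $M(H-H_D)\ge1$. The last inequality is necessary for a density bounded by $M$ to make the death interval absorbing. Put
$$m=\lfloor M\theta\rfloor,\qquad T=1/(1-\lambda)\ge2.$$
Unless stated otherwise, constants depend only on $\theta,H_D,H,M,L$. The constants $C<\infty$ and $\sigma\in(0,1)$ may be enlarged from line to line. A *model* is a quadruple $(f,c,r,h_0)$.

**Assumption 1** The functions $c$ and $r$ are continuous, nonincreasing, and zero on $[H_D,H]$. They are scaled so that $0\le c\le1-\lambda$ and $0\le r\le1$.

**Assumption 2** The density satisfies $f\le M$, and $f(h'|h)$ is continuous in $h$ for each $h'$.

Write $\bar F(h)=\int_\theta^Hf(h'|h)\,dh'$. The weight in the SPA estimator is the failure rate $w(h)=f(\theta|h)/\bar F(h)$, taken to be zero if $\bar F(h)=0$.

**Assumption 3** For each $h\in[0,\theta]$, the function $f(\cdot|h)$ is continuous at $\theta$, and $f(\theta|h)\le L\bar F(h)$.

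Apart from the scaling, Assumptions 1 and 2 are those under which Ren, Fu, and Marcus analyze their estimator. They also take $V$ to be differentiable. We use Assumption 3 instead, which implies differentiability and keeps the derivative bounded as $T$ grows.

A *run from* $x\in[0,\theta]$ starts at $x$, waits in period $0$, and ends at $\tau=\min\{k\ge1:h_k\ge\theta\}$. Define
$$
Q(x)=\mathbb E_x\Big[\sum_{k<\tau}\lambda^kc(h_k)+\lambda^\tau r(h_\tau)\Big],\qquad
W=\mathbb E_{h_0}\big[\lambda^\tau w(h_{\tau-1})\big],
$$
where terminal terms vanish if $\tau=\infty$. Thus $V(\theta)=Q(h_0)$. The following identity is the infinite-horizon form of the SPA formula.

**Lemma 1** Under Assumptions 1–3, $V'(\theta)=W\,(Q(\theta)-r(\theta))$.

*Proof.* Let $Q_t(y)$ be the value of waiting once at $y$ and then following $\pi_t$. It is continuous in $y$ by dominated convergence. It is $MT$-Lipschitz in $t$, because two policies differ only when some state falls between their limits. For $h_0<s<t$,
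$$
V(t)-V(s)=\sum_{k\ge1}\lambda^k\,\mathbb E\Big[\mathbf 1\{h_0,\dots,h_{k-1}<s\}\int_s^tf(y|h_{k-1})\big(Q_t(y)-r(y)\big)dy\Big].
$$
Set one of $s,t$ equal to $\theta$, divide by $t-s$, and let the other tend to $\theta$. The $k$th term is bounded by $M\lambda^k$, so the limit is
$$
(Q(\theta)-r(\theta))\sum_{k\ge1}\lambda^k\,\mathbb E\big[\mathbf 1\{\tau\ge k\}f(\theta|h_{k-1})\big].
$$
The last expectation equals $\mathbb E[\mathbf 1\{\tau=k\}w(h_{k-1})]$. ∎

A *replication* consists of a nominal run from $h_0$ and an independent auxiliary run from $\theta$, each recorded up to period $\min(\tau,n)$. An *estimator* is any function, possibly randomized, of $N$ independent replications. It may also use $\lambda,h_0,c,r$, the fixed constants, and the functions $f(\theta|\cdot)$ and $\bar F$ on $[0,\theta]$. It has no other access to $f$. This class includes the SPA estimator with its continuation term simulated.

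**Definition 1** An estimator has *accuracy* $\varepsilon$ on a class of models if, for every model in the class, it lies within $\varepsilon$ of $V'(\theta)$ with probability at least $3/4$. We write $N_{\rm all}$ for the least $N$ permitting accuracy $\varepsilon$ under Assumptions 1–3. We write $N_{\rm IFR}$ for the least such $N$ when the next assumption is added.

**Assumption 4** (IFR) For every $y$, the tail $\int_y^Hf(h'|h)\,dh'$ is nondecreasing in $h$.

## 3 STRUCTURE OF THE TRANSITION KERNEL

For functions on $[0,\theta]$, define the waiting operator
$$Kv(x)=\int_0^\theta f(y|x)v(y)\,dy.$$
It is a contraction in the supremum norm. By Assumption 2,
$$
\|Kv\|_\infty\le\sqrt M\,\|v\|_2,\qquad \|K\|_{\rm HS}^2=\int_0^\theta\!\!\int_0^\theta f(y|x)^2\,dy\,dx\le M\theta,\tag{2}
$$
where HS denotes the Hilbert–Schmidt norm on $L^2[0,\theta]$. The same bounds hold for every positive power of $K$.

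It is classical that a density bound limits the number of ergodic classes (Doob 1953, Chapter V). We need a quantitative version, and use two facts from Dunford and Schwartz (1963, Section XI.6). Let $B$ be a Hilbert–Schmidt operator. List its eigenvalues $z_1,z_2,\dots$ with algebraic multiplicity, in order of decreasing modulus, padding with zeros. Then $\sum_i|z_i|^2\le\|B\|_{\rm HS}^2$. Moreover, for $z\ne0$ outside the spectrum, Carleman's inequality states that
$$
\|(z-B)^{-1}\|\prod_i\big|(1-z_i/z)e^{z_i/z}\big|\le\frac1{|z|}\exp\Big(\frac12+\frac{\|B\|_{\rm HS}^2}{2|z|^2}\Big).\tag{3}
$$

**Lemma 2** Suppose $\|B\|_{\rm HS}^2\le\kappa$, $|z_1|\le1$, and $|z_{d+1}|\le\rho_0<1$, where $d\ge0$. There is an operator $E$ of rank at most $d$ such that, for all $k\ge0$ and $b\ge1$,
$$
\|B^k-B^kE\|\le C\sigma^k,\qquad\Big\|B^k\prod_{i=1}^d(B^b-z_i^b)\Big\|\le C\sigma^k.
$$
Here $C$ and $\sigma<1$ depend only on $\kappa,d,\rho_0$.

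*Proof.* Take $\sigma=(1+\rho_0)/2$ and split $(\rho_0,\sigma)$ into $d+1$ equal open intervals. Let $\rho$ be the midpoint of one that contains none of $|z_1|,\dots,|z_d|$. For $|z|=\rho$, each $u=z_i/z$ satisfies $|u|\le C$ and $|1-u|\ge1/C$. Hence $|(1-u)e^u|\ge e^{-C|u|^2}$, and (3) gives $\|(z-B)^{-1}\|\le C$ on this circle.

Let $E$ be the spectral projection for the eigenvalues outside the circle. Its rank is at most $d$. For every polynomial $q$, Cauchy's formula gives
$$\|q(B)(I-E)\|\le C\max_{|z|=\rho}|q(z)|.$$
Apply this to $z^k$ and to $z^k\prod_{i\le d}(z^b-z_i^b)$. For the second polynomial, $q(B)E=0$ by the Cayley–Hamilton theorem. ∎

**Lemma 3** Under Assumption 2, let $b\ge1$ and $P=K^b$. There are complex numbers $y_1,\dots,y_m$ of modulus at most one, a probability density $\chi$ on $[0,\theta]$, and an operator $P_0$ of rank at most $m$ with the following properties. For every measurable $v$ with $|v|\le1$:

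(a) $\|P\prod_{i=1}^m(P-y_i)v\|_\infty\le C\sigma^b$;

(b) $\|P\prod_{i=2}^m(P-y_i)v\|_\infty\le C\sigma^b$ if $\int\chi v=0$;

(c) $\|Pv-P_0v\|_\infty\le C\sigma^b$.

*Proof.* By (2), eigenfunctions of $K$ with nonzero eigenvalue are bounded, so $|z_1|\le1$. Also $|z_{m+1}|^2\le M\theta/(m+1)<1$. Apply Lemma 2 with $d=m$ and $k=b-1$, and use one more factor $K$ to pass from $L^2$ to the supremum norm. This proves (a) and (c), with $y_i=z_i^b$ and $P_0=K^bE$.

A compact positive operator on $L^2$ with positive spectral radius has a nonnegative eigenfunction for that radius (Krein and Rutman 1948). If $|z_1|>0$, we may therefore order the eigenvalues so that $z_1>0$, and take $\chi$ to be a corresponding eigenfunction of the adjoint of $K$. The subspace $\chi^\perp$ is invariant under $K$, and the restriction has eigenvalues $z_2,z_3,\dots$. Lemma 2 for this restriction, with $d=m-1$, gives (b). If $z_1=0$, Lemma 2 applies with $d=m-1$ to $K$ itself, and any $\chi$ will do. ∎

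Lemma 3 says that at most $m$ features of the state are remembered for long. It does not say that these features can be learned, since they may oscillate on an arbitrarily fine scale. The IFR property excludes such oscillation.

**Theorem 1** Under Assumptions 2 and 4, for every $k\ge1$ there is a continuous nondecreasing function $\Omega:[0,\theta]\to[0,C]$ such that
$$
\sup_{|v|\le1}|K^kv(x)-K^kv(x')|\le\Omega(x')-\Omega(x)+C\sigma^k\qquad(0\le x\le x'\le\theta).
$$
The constants $C$ and $\sigma<1$ depend only on $M\theta$.

*Proof.* Rescale so that $\theta=1$, which replaces $M$ by $M\theta$. By IFR, $K$ preserves the class $\mathcal M$ of nonincreasing functions from $[0,1]$ to $[0,1]$. Thus $F_k(x,t)=K^k\mathbf 1_{[0,t]}(x)$ is nonincreasing in $x$. It is also continuous in $x$, and nondecreasing and $M$-Lipschitz in $t$. For an interval $D$ with endpoints $a<a'$, put
$$
d_k(D)=\sup_t\big(F_k(a,t)-F_k(a',t)\big)=\sup_{v\in\mathcal M}\big(K^kv(a)-K^kv(a')\big).
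$$
The suprema agree because each $v\in\mathcal M$ is almost everywhere a mixture of indicators $\mathbf 1_{[0,t]}$. The second expression shows that $d_k(D)$ is nonincreasing in $k$.

Let $u_0(y)=1-y$ and $u_k=K^ku_0=\int_0^1F_k(\cdot,t)\,dt$. The difference $F_k(a,t)-F_k(a',t)$ is nonnegative, $M$-Lipschitz in $t$, and zero at $t=0$. Therefore
$$
u_k(a)-u_k(a')\ge d_k(D)^2/(2M),\qquad k\ge1.\tag{4}
$$

*Step 1: the chain avoids cells whose endpoints remain distinguishable.* Divide $[0,1]$ into $J$ equal cells and fix $\ell\ge2$. Call a cell $D$ *good* if $d_\ell(D)\le1/(12J)$, and *bad* otherwise. Let $G$ be the union of the good cells. We claim that, for each $\beta>0$, some $J$ and $\ell$ depending only on $\beta$ and $M$ give
$$
\|K^\ell\mathbf 1_{G^c}\|_\infty\le\beta.\tag{5}
$$

Start a run from the uniform distribution. Then $Y_j=u_{\ell-j}(h_j)\mathbf 1\{\tau>j\}$, $0\le j\le\ell$, is a martingale with values in $[0,1]$. Hence $\mathbb E(Y_j-Y_{j-1})^2\le1/(\ell-1)$ for some $j\in\{1,\dots,\ell-1\}$. Fix this $j$.

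Call a cell *central for* $x$ if $f(\cdot|x)$, as a density on $[0,H]$, has mass at least $1/J$ on each side of it. The cells that are not central carry total mass at most $2(1+M)/J$. By (4) and the monotonicity of $d_k$, the function $u_{\ell-j}$ drops by at least $\omega=(12J)^{-2}/(2M)$ across every bad cell.

Suppose that $\tau>j-1$ and some bad cell is central for $h_{j-1}$. Since $Y_j$ is then a nonincreasing function of $h_j$, its conditional variance is at least $\omega^2/J^2$. It follows that
$$
\int_0^1K^j\mathbf 1_{G^c}=\mathbb P(\tau>j,\ h_j\in G^c)\le\frac{2(1+M)}J+\frac{J^2}{\omega^2(\ell-1)}.
$$
Because $j<\ell$, the left side of (5) is at most $M$ times this integral. Choosing $J$ and then $\ell$ large proves the claim.

*Step 2: variation within cells is forgotten geometrically.* Let $A=K^\ell$, and let $\Pi$ average a function over each cell. The operator $R=\mathbf 1_G(I-\Pi)$ is an orthogonal projection on $L^2$. Write $\|v\|_{\rm BV}$ for the total variation of $v$ extended by zero outside $[0,1]$.

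A real $v$ of bounded variation is the difference of two nonnegative nonincreasing functions whose suprema sum to at most $\|v\|_{\rm BV}$. Hence the variation of $Av$ on a cell $D$ is at most $d_\ell(D)\|v\|_{\rm BV}$. Subtracting the cell average and extending by zero at most triples this bound. Summing over good cells gives
$$\|RAv\|_{\rm BV}\le\tfrac14\|v\|_{\rm BV}.$$

Let $z\ne0$ be an eigenvalue of the compact operator $RA$ on $L^2$, and let $g$ be a corresponding eigenvector of its adjoint. By density, some real $v$ of bounded variation has $\langle v,g\rangle\ne0$. Then
$$|z|^i|\langle v,g\rangle|=|\langle(RA)^iv,g\rangle|\le4^{-i}\|v\|_{\rm BV}\|g\|_2$$
for all $i$, so $|z|\le1/4$.

Since $\|RA\|_{\rm HS}^2\le M$, Lemma 2 applies with $d=0$. Using $(AR)^i=A(RA)^{i-1}R$ and (2), we obtain $\|(AR)^i\|_{\infty\to\infty}\le C\sigma^i$. These constants depend on $M$ alone, and not on $J$ or $\ell$. Fix $i_0$ for which this bound is at most $1/4$. Only now choose $J$ and $\ell$, so that (5) holds with $\beta=1/(4i_02^{i_0})$.

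Put $\Gamma=A(I-\Pi)$. In the supremum operator norm, $\Gamma$ and $AR$ have norm at most $2$, and their difference has norm at most $2\beta$. Thus $\|\Gamma^{i_0}\|\le1/4+i_02^{i_0}\beta=1/2$. Consequently
$$\|\Gamma^i\|_{\infty\to\infty}\le C_1\sigma_1^i,$$
where $C_1$ and $\sigma_1<1$ depend only on $M$.

*Step 3: conclusion.* Write $k=t\ell+s$ with $0\le s<\ell$. Since $A=A\Pi+\Gamma$, telescoping gives
$$
K^k=\sum_{i=0}^{t-1}K^{k-i\ell}\,\Pi\,\Gamma^i+K^s\Gamma^t.
$$
The last term has norm at most $C\sigma^k$. For $|v|\le1$, the step function $\Pi\Gamma^iv$ is almost everywhere a combination of the indicators $\mathbf 1_{[0,l/J]}$, $1\le l\le J$, with coefficients of modulus at most $2C_1\sigma_1^i$. The theorem follows with
$$
\Omega(x)=2C_1\sum_{i=0}^{t-1}\sigma_1^i\sum_{l=1}^J\big(1-F_{k-i\ell}(x,l/J)\big).\qquad∎
$$

Thus two patients have almost the same prospects after many periods unless $\Omega$ rises between their states. The places where it rises are unknown, but its total rise is bounded.

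## 4 ESTIMATORS BASED ON SHORT RUNS

Both unknown quantities in Lemma 1 have the form $U(x_0)=\mathbb E_{x_0}Z$, where $x_0\in\{h_0,\theta\}$ and
$$
Z=\sum_{k<\tau}\lambda^k\varphi_0(h_k)+\lambda^\tau\varphi_1(h_{\tau-1},h_\tau).
$$
Here the *payoff* consists of known functions with $0\le\varphi_0\le1-\lambda$ and $0\le\varphi_1\le1$, so $0\le Z\le1$. The payoff $(c(h),r(h'))$ gives $Q$, and $(0,w(h)/L)$ gives $W/L$.

Estimates of $Q(\theta)$ and $W/L$ within $\varepsilon/(2L)$, clipped to $[0,1]$, give $V'(\theta)$ within $\varepsilon$. After rescaling $\varepsilon$, it therefore suffices to estimate $U(x_0)$ within $\varepsilon$ with probability $7/8$.

Throughout this section, $0<\varepsilon\le1/2$ and
$$C_0\log(T/\varepsilon)\le n\le T.\tag{6}$$
Set
$$b=\lfloor n/(2m+1)\rfloor,\qquad P=K^b,\qquad\Lambda=\lambda^b,\qquad\delta=1-\Lambda.$$
Then $\delta\asymp n/T$ and $\delta\ge1/T$. Let $\eta=C\sigma^b$ bound the remainders in Lemma 3 and in Theorem 1 with $k=b$. By taking the constant $C_0$ large, we make $\eta$ smaller than any prescribed constant times any prescribed power of $\varepsilon\delta$.

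Split the payoff into blocks, $Z=\sum_{j\ge0}\Lambda^j\xi_j$, where
$$
\xi_j=\sum_{jb\le k<(j+1)b}\lambda^{k-jb}\varphi_0(h_k)\mathbf 1\{\tau>k\}+\lambda^{\tau-jb}\varphi_1(h_{\tau-1},h_\tau)\mathbf 1\{jb<\tau\le(j+1)b\}.
$$
Each $\xi_j$ lies in $[0,1]$. With $\psi(x)=\mathbb E_x\xi_0$, we have $\mathbb E_x\xi_j=P^j\psi(x)$ and $U=\psi+\Lambda PU$.

Both estimators use an elementary extrapolation bound. Let $S$ denote the shift, $(Sa)_j=a_{j+1}$.

**Lemma 4** Let $(a_j)_{j\ge1}$ be bounded and let $|y_1|,\dots,|y_d|\le1$. If $\|\prod_{i=1}^d(S-y_i)a\|_\infty\le\eta'$, then
$$
\Big|\sum_{j\ge1}\Lambda^ja_j\Big|\le\frac{d\,2^{d-1}\max_{1\le j\le d}|a_j|+\eta'/\delta}{\prod_{i=1}^d|1-\Lambda y_i|}.
$$
Each factor in the denominator is at least $\delta$.

*Proof.* Write $\Sigma(a)=\sum_{j\ge1}\Lambda^ja_j$. Then $(1-\Lambda y)\Sigma(a)=\Lambda a_1+\Lambda\Sigma((S-y)a)$. Apply this identity successively with $y=y_1,\dots,y_d$, using $\delta\le|1-\Lambda y_i|\le2$. After $l<d$ steps, the first entry of the sequence has modulus at most $2^l\max_{j\le d}|a_j|$. The final sum has modulus at most $\eta'/\delta$. ∎

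### 4.1 IFR Kernels

We join parts of short runs into long sequences. Joining by proximity, with each part used once, is the idea of Fonteneau et al. (2010). Theorem 1 replaces their Lipschitz conditions.

The *piece* of a run from $x$ is the pair $(x^+,\xi_1)$, where $x^+=h_b$ if $\tau>b$ and $x^+=\partial$ otherwise. It is determined by the first $2b$ transitions. The law of $\xi_1$ given $x^+$ does not depend on $x$. By Theorem 1, pieces from $x\le x'$ therefore have laws at total variation distance at most
$$\Omega(x')-\Omega(x)+\eta.\tag{7}$$

An *ideal sequence* begins with a piece $(x_1,\zeta_1)$ from $x_0$. After the piece $(x_j,\zeta_j)$, it ends if $x_j=\partial$. Otherwise an independent coin continues it with probability $\Lambda$. In that case it makes a *request* at $x_j$ and receives a fresh piece $(x_{j+1},\zeta_{j+1})$ from $x_j$. Its *score* $Y=\Lambda\sum_j\zeta_j$ satisfies
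$$
\mathbb EY=\sum_{j\ge1}\Lambda^jP^j\psi(x_0)=U(x_0)-\psi(x_0),\qquad\mathbb EY^2\le3.\tag{8}
$$
For the second bound, note that $\zeta_j\in[0,1]$ and that the conditional mean of $\sum_{i>j}\zeta_i$ is $U(x_j)-\psi(x_j)\le1$, or zero if $x_j=\partial$. Hence $\mathbb E(\sum_j\zeta_j)^2\le3\,\mathbb E\sum_j\zeta_j$.

The *stitching estimator* imitates $R$ ideal sequences using $N+R$ recorded runs from $x_0$.

1. For each of the first $N$ runs, choose $j$ uniformly from $\{1,\dots,m\}$. If $\tau>jb$, put into a pool the piece of the run restarted at period $jb$, with *label* $h_{jb}$. This uses at most $(m+2)b\le n$ periods.
2. Build $R$ sequences in turn, taking their first pieces from the remaining runs. Serve a request at $x$ with the unused pool piece having the smallest label $x'\ge x$. If there is none, abandon the construction and return zero.
3. Return the mean of $\xi_0$ over the last $R$ runs plus the mean of the $R$ scores.

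The labels are $N$ independent draws from the atomless subprobability measure $\nu=m^{-1}\sum_{j=1}^mP^j(x_0,\cdot)$, where missing mass gives no label. Given the labels, the pool pieces are independent pieces from those labels.

For the analysis, partition $[0,\theta]$ into finitely many consecutive cells $I_1,I_2,\dots$ of $\nu$-mass $1/N$, except that the last may have less. Put $\gamma(x)=\Lambda\max_lP\mathbf 1_{I_l}(x)$. The next lemma replaces a coverage assumption.

**Lemma 5** Under Assumption 2, if $\eta\le\delta/N$, then $\sum_{j\ge0}\Lambda^jP^j\gamma(x_0)\le C/(N\delta^m)$.

*Proof.* We have $P^j\mathbf 1_{I_l}(x_0)\le m/N$ for $1\le j\le m$. Lemmas 3(a) and 4 give
$$\sum_{j\ge1}\Lambda^jP^j\mathbf 1_{I_l}(x_0)\le C/(N\delta^m)\quad\text{for every }l.\tag{9}$$
The functions $P_0\mathbf 1_{I_l}$ span a space of dimension at most $m$. Choose among them a basis whose determinant has maximal modulus, and call its index set $\mathcal L$. This is the barycentric spanner of Awerbuch and Kleinberg (2008). By Cramer's rule, every $P_0\mathbf 1_{I_l}$ has coefficients of modulus at most one in this basis. Lemma 3(c) then gives
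$$\gamma\le\Lambda\sum_{l\in\mathcal L}P\mathbf 1_{I_l}+(m+1)\eta.$$
Summing and applying (9) completes the proof. ∎

**Theorem 2** There are constants $C_0$ and $C$ such that $N_{\rm IFR}\le C\varepsilon^{-2}(T/n)^m$ whenever $0<\varepsilon\le1/2$ and (6) holds.

*Proof.* Take $R=\lceil128/\varepsilon^2\rceil$. With ideal sequences in place of stitched ones, (8) bounds the mean squared error by $8/R$. The error then exceeds $\varepsilon$ with probability at most $1/16$. It remains to couple the two constructions so that they agree with probability at least $15/16$.

Condition on the labels, and give both constructions the same coins and first pieces. At each request, until the first disagreement, maximally couple the ideal piece with the unrevealed pool piece assigned to that request. Afterwards let the constructions proceed independently. The ideal sequences have their correct law given the labels, so they are independent of the labels.

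List all pieces of the ideal sequences in the order drawn, and let $X_t$ be the state from which piece $t$ is drawn. Given the past, that piece and its coin produce a request in any specified cell with probability at most $\gamma(X_t)$. Fix $z\in(0,1/4]$. Call a request *counted* if it is produced by a piece $t$ with $\sum_{s\le t}\gamma(X_s)\le z$. By Lemma 5 and Markov's inequality, all requests are counted except with probability $CR/(zN\delta^m)$.

Let $D$ be the number of counted requests in a union of $l$ cells. It is a sum of indicators whose conditional means total at most $lz$. An indicator $\iota$ with conditional mean $p$ satisfies $\mathbb E[e^\iota\mid\text{past}]\le e^{(e-1)p}$. The resulting exponential supermartingale gives
$$\mathbb Ee^{D}\le e^{(e-1)lz}.\tag{10}$$

Apply the serving rule to all counted ideal requests, setting $x'=\theta$ when no label is available. For $y\in(0,\theta]$, let $O(y)$ be the number of these requests with $x<y\le x'$. In particular, $O(\theta)$ counts the unserved requests.

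We bound $O(y)$ by the usual argument for parking problems (Konheim and Weiss 1966). Let $a$ be the largest label below $y$ that remains unused, or $0$ if there is none. Almost surely, no request at or below $a$ is sent beyond $a$, and every label in $(a,y)$ is used. Thus $O(y)$ is the number of counted requests in $(a,y)$ minus the number of labels there.

Consider the last $l$ cells that meet $(0,y)$. Let $D_l$ count the counted requests in them, and let $D_l'$ count the labels in the $(l-2)^+$ inner ones. Then $O(y)\le\sum_l(D_l-D_l')^+$. The variable $D_l'$ is binomial with mean $(l-2)^+$ and is independent of $D_l$. Since $(u-v)^+\le(e^u-1)e^{-v}$ for $u,v\ge0$, (10) yields
$$
\mathbb E\,O(y)\le\sum_{l\ge1}\big(e^{(e-1)lz}-1\big)e^{-(1-1/e)(l-2)}\le Cz.
$$
The last inequality uses $(e-1)/4<1-1/e$.

The expected number of requests is at most $R/\delta$. By (7), the probability of a disagreement or abandonment is therefore at most
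$$
\frac{CR}{zN\delta^m}+\mathbb E\,O(\theta)+\int_0^\theta\mathbb E\,O(y)\,d\Omega(y)+\frac{\eta R}\delta
\le\frac{CR}{zN\delta^m}+Cz+\frac{\eta R}\delta.
$$
Choose $z$ to be a small constant, then $N$ to be a large constant multiple of $R\delta^{-m}$, and finally $C_0$ large. Then $\eta\le\delta/N$, and the bound is at most $1/16$. ∎

### 4.2 General Kernels

Without IFR, nearby states need not be interchangeable. We instead fit a model to the mean block payoffs and extrapolate, as Dann et al. (2021) do for finite rank. Two additional steps give the sharp exponent. Shifting the payoff removes one eigenvalue, and a large sampling variance is shown to force a small extrapolation factor.

**Theorem 3** There are constants $C_0$ and $C$ such that $N_{\rm all}\le C\varepsilon^{-2}(T/n)^{4m-3}$ whenever $0<\varepsilon\le1/2$ and (6) holds.

*Proof.* For $\alpha\in[0,1]$, the shifted payoff $(\varphi_0-\alpha(1-\lambda),\ \varphi_1-\alpha)$ has total $Z-\alpha$ on every path. Its block payoffs $\xi_j^\alpha$ are affine in $\alpha$ and satisfy
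$$|\xi_j^\alpha|\le\min\big(1,\ \delta+\mathbf 1\{jb<\tau\le(j+1)b\}\big).\tag{11}$$
Put $u_j^\alpha=\mathbb E_{x_0}\xi_j^\alpha$. For $j\le2m-1$, let $\hat u_j^\alpha$ be the sample mean over $N\ge1/\delta$ runs. Use the norm
$$\|u\|_*=\max_{\alpha\in\{0,1\}}\max\big(\sqrt\delta\,|u_0^\alpha|,\ |u_1^\alpha|,\dots,|u_{2m-1}^\alpha|\big).$$

Keeping the payoff fixed, choose a kernel $\tilde f$ satisfying Assumption 2 whose vector $\tilde u$ minimizes $\|\tilde u-\hat u\|_*$ to within $1/N$. The choice can be made measurably from a countable family with dense vectors. Return its value $\tilde U(x_0)$. Then
$$\mathcal E:=\|u-\tilde u\|_*\le2\|u-\hat u\|_*+1/N.$$

*Extrapolation error.* Apply Lemma 3 to both kernels, marking the fitted objects by tildes. Put $\Delta=\max_{i\le m}|1-\Lambda y_i|\in[\delta,2]$ and take $\alpha=\int\tilde\chi\tilde U$. We have
$$\tilde u_j^\alpha=\tilde P^j(I-\Lambda\tilde P)(\tilde U-\alpha)(x_0).$$
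On indices $j\ge1$, Lemma 3(b) therefore bounds $\prod_{i=2}^m(S-\tilde y_i)\tilde u^\alpha$ by $2\eta$. Lemma 3(a) bounds $\prod_{i=1}^m(S-y_i)u^\alpha$ by $\eta$. Hence Lemma 4 applies to $u^\alpha-\tilde u^\alpha$ with $d=2m-1$ and $\eta'=C\eta$. The shift $\alpha$ cancels in the difference of the two values, so
$$
|U(x_0)-\tilde U(x_0)|=\Big|\sum_{j\ge0}\Lambda^j(u_j^\alpha-\tilde u_j^\alpha)\Big|
\le\frac{\mathcal E}{\sqrt\delta}+\frac{C\mathcal E}{\Delta\,\delta^{2m-2}}+\frac{C\eta}{\delta^{2m}}.\tag{12}
$$

*Sampling error.* Let $s_j=\mathbb P_{x_0}(\tau>jb)=P^j\mathbf 1(x_0)$ for $j\ge1$. We claim that, if $\eta\le\delta^m$,
$$s_j-s_{j+1}\le C\Delta\qquad(j\ge1).\tag{13}$$
Put $\nabla=S-1$ and $A_i=\|\nabla^is\|_\infty/\Delta^i$, so $A_0\le1$. Since $|1-y_i|\le2\Delta$, expanding $\prod_i(\nabla+1-y_i)s$ and using Lemma 3(a) gives
$$A_m\le C\big(1+\max_{i<m}A_i\big).\tag{14}$$
This proves (13) when $m=1$.

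For $m\ge2$, the identity $S^t-1=t\nabla+\sum_{l=0}^{t-1}(S^l-1)\nabla$ implies
$$\|\nabla a\|_\infty\le\frac2t\|a\|_\infty+\frac{t-1}2\|\nabla^2a\|_\infty.$$
Taking $t=\lceil\beta/\Delta\rceil$ gives $A_i\le2A_{i-1}/\beta+\beta A_{i+1}/2$ for every $\beta>0$. Hence $A_i^2\le4A_{i-1}A_{i+1}$, which is the inequality of Kallman and Rota (1970). If $A_1>4^m$, induction gives $A_{i+1}/A_i\ge4^{-i}A_1>1$ for $0\le i<m$. Then (14) yields $4^{1-m}A_1A_{m-1}\le A_m\le2CA_{m-1}$. Thus $A_1$ is bounded by a constant, which proves (13).

By (11) and (13), $\operatorname{Var}\xi_j^\alpha\le C\Delta$ for $j\ge1$. Also $\delta\operatorname{Var}\xi_0^\alpha\le\Delta$. Therefore $\mathbb E\,\mathcal E\le C\sqrt{\Delta/N}$, and (12) gives
$$\mathbb E|U(x_0)-\tilde U(x_0)|\le C\big(N\delta^{4m-3}\big)^{-1/2}+C\eta\,\delta^{-2m}.$$
This is at most $\varepsilon/8$ when $N$ is a large constant multiple of $\varepsilon^{-2}\delta^{-(4m-3)}$ and $C_0$ is large. Markov's inequality finishes the proof. ∎

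## 5 LOWER BOUND EXAMPLES

All examples share their rewards and their mechanism for leaving the waiting region. Fix $\theta<\theta_1<\theta_2<H_D$. Let $c=0$, and let $r$ equal $1$ on $[0,\theta_2]$ and decrease linearly to $0$ at $H_D$. Fix a continuous density $g_0$ on $[\theta,\theta_1]$ with $0<g_0(\theta)\le2L$. Let $g_1$ and $g_2$ be the uniform densities on $(\theta_1,\theta_2]$ and $[H_D,H]$. For $v\in[1/4,3/4]$, define the *exit density*
$$e_v=\tfrac12\big(g_0+vg_1+(1-v)g_2\big).$$
The mean of $r$ under $e_v$ is $(1+v)/2$. The Kullback–Leibler (KL) divergence between $e_v$ and $e_{v'}$ is at most $C(v-v')^2$. Put $p=a/T$, where the constant $a\in(0,1]$ satisfies $ag_i\le M$ for $i=0,1,2$.

A *staged model* partitions $[0,\theta)$ into finitely many stages $A_i$, each a finite union of intervals. Stage $i$ has a number $v_i\in[1/4,3/4]$ and a probability vector $(q_{ij})_j$ with $q_{ij}\le M|A_j|$. From stage $i$, the next state has density $e_{v_i}$ with probability $p$. Otherwise it is uniform on a stage $A_j$ chosen with probability $q_{ij}$. Both runs take their first step according to an *entry row* of the same form.

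Call the model *monotone* if its stages are intervals, the entry row is that of the highest stage, and moving to a higher stage weakly decreases $v_i$ and stochastically increases the next waiting state.

Let $i_k$ be the chain of stages driven by $q$, with $i_0$ denoting the entry row, and put $\bar v_k=\mathbb Ev_{i_k}$. We may take $\tau$ to be geometric and independent of this chain. Hence
$$
W=\frac{g_0(\theta)}2\cdot\frac{\lambda p}{1-\lambda(1-p)}\ge\frac1C,\qquad
V(\theta)=Q(\theta)=\sum_{k\ge0}\lambda^{k+1}(1-p)^kp\,\frac{1+\bar v_k}2.\tag{15}
$$
Staged models have discontinuous densities. The next lemma removes this defect.

**Lemma 6** Consider two finite families of staged models, with $(\bar v_k)$ the same within each family. Suppose the difference of the two sequences is nonnegative for all $k$, and at least $s>0$ for $k\ge mT$. Suppose also that the laws of $N$ replications, averaged uniformly within each family, are at total variation distance less than $1/2$.

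Then $N_{\rm all}>N$ for $\varepsilon\le s/C$. If all the models are monotone, then also $N_{\rm IFR}>N$.

*Proof.* Since $\sum_{k\ge mT}\lambda^{k+1}(1-p)^kp\ge1/C$, (15) shows that $Q(\theta)$ and $W(Q(\theta)-1)$ each differ between the families by at least $s/C$. For small $t>0$, modify every model as follows.

1. Contract the stages linearly onto $[0,\theta-t)$. Give the states in $[\theta-t,\theta]$ the entry row, and set $h_0=\theta-t/2$.
2. In every row, put density $pg_0(\theta)/2$ on $[\theta-t,\theta)$, reducing the mass on the stages proportionally.
3. Give all states above $\theta$ the density $g_2$.
4. Replace the row at $h$ by the average of the rows over $[h-t/2,h]$, using the row at $0$ for negative arguments.

The factor $1-p$ keeps the density at most $M$ for small $t$. The last step makes it continuous in $h$, and the death interval remains absorbing. For $h\le\theta$, the density $f(\cdot|h)$ is continuous at $\theta$, with $f(\theta|h)=pg_0(\theta)/2$ and $\bar F(h)=p$. Thus Assumptions 1–3 hold, and all models give the estimator the same side information. For a monotone model, each step preserves the stochastic order of the rows, because $g_2$ dominates them all. So Assumption 4 holds in that case.

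As $t\to0$, the entry row and the row of almost every waiting state converge in $L^1$ to those of the staged model. The law of a run, from period $1$ up to any fixed period, therefore converges in total variation. It follows that $Q(\theta)$ converges, while $W$ is unchanged.

By Lemma 1, for small $t$ the two families have derivatives more than $2\varepsilon$ apart, and their averaged laws remain at distance less than $1/2$. An estimator of accuracy $\varepsilon$ would distinguish the families with both error probabilities at most $1/4$. This is impossible, since those probabilities sum to at least one minus the distance. ∎

The next proof uses a slowly traversed chain of stages and a random partition that conceals the stages. Both devices appear in the policy-search lower bound of Dann et al. (2021). The exponent $4m-3$ comes from an additional cancellation between two mixtures of geometric sequences.

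**Theorem 4** There are constants $\varepsilon_0>0$ and $C$ such that, for $0<\varepsilon\le\varepsilon_0$ and $1\le n\le T$,
$$
N_{\rm IFR}\ge\frac1{C\varepsilon^2}\Big(\frac Tn\Big)^m,\qquad
N_{\rm all}\ge\frac1{C\varepsilon^2}\Big(\frac Tn\Big)^{4m-3}.
$$

*Proof.* In both parts, $s$ is a large constant multiple of $\varepsilon$. We take $\varepsilon_0$ small enough that all $v_i$ lie in $[1/4,3/4]$.

*IFR kernels.* Let $A_1,\dots,A_m$ be intervals of length $\theta/m\ge1/M$, numbered from the top. Set $q_{i,i+1}=p$ and $q_{ii}=1-p$ for $i<m$, and set $q_{mm}=1$. The entry row is that of $A_1$. In one model, all $v_i$ equal $1/2$. The other differs only in having $v_m=1/2+s$. Both models are monotone.

Their sequences $\bar v_k$ differ by $s\,\mathbb P(i_k=m)$. For $k\ge mT$, this is at least $s(1-e^{-a/2})^{m-1}$. Indeed, it suffices that each of $m-1$ disjoint windows of $\lfloor T\rfloor$ periods contains a success of the coin with probability $p$.

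The models differ only in the exit density from $A_m$. To exit from that stage by period $n$, a run needs $m-1$ changes of stage and one exit. This has probability at most $(np)^m$. By the chain rule, the KL divergence between the laws of $N$ replications is at most $CNs^2(n/T)^m$. Pinsker's inequality and Lemma 6 prove the first bound.

*General kernels.* Use stages $A_0,\dots,A_{m-1}$, each of measure $\theta/m$. The entry row chooses a uniform stage and has exit density $e_{1/2}$. In family $\iota\in\{0,1\}$, set $q_{00}=1$ and $v_0=1/2+(1-\iota)s$. For $1\le i\le m-1$, set
$$
q_{ii}=\lambda^{2i-\iota},\qquad q_{i0}=1-q_{ii},\qquad v_i=v_0+ms\binom{2m-2}{2i-\iota}.
$$
The sequences $\bar v_k$ agree at $k=0$. For $k\ge1$, their difference is
$$
s\sum_{l=0}^{2m-2}(-1)^l\binom{2m-2}l\lambda^{l(k-1)}=s\,(1-\lambda^{k-1})^{2m-2},\tag{16}
$$
read as $s$ when $m=1$. This is at least $s/C$ for $k\ge mT$, and at most $s(n/T)^{2m-2}$ for $k\le n$.

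The members of a family differ in their partition. Divide $[0,\theta)$ into $J$ equal intervals, and cut each into $m$ equal parts. Assign the parts to the stages by a uniform random permutation, independently in each interval. A uniform point of a stage is obtained by choosing one of the $J$ intervals uniformly, and then a uniform point in the appropriate part.

The data contain at most $2Nn$ such points. Except with probability $(2Nn)^2/J$, they use distinct intervals. On that event, their positions within the intervals are independent and uniform, whatever their stages. Hence the averaged law is within $(2Nn)^2/J$ of a reference law with independent runs. Under this reference law, $\tau$ is geometric, the waiting states are independent and uniform, and an exit in period $k+1$ has density $e_{\bar v_k}$.

By (16), the KL divergence between the two reference laws is at most
$$2N\cdot np\cdot Cs^2(n/T)^{4m-4}\le CNs^2(n/T)^{4m-3}.$$
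Take $J$ large and apply Pinsker's inequality and Lemma 6. ∎

Theorems 2–4 prove (1). The same orders hold for estimating $V(\theta)$, because Section 4 estimates $Q(h_0)$ and the examples separate $V(\theta)$ as well. The last example shows that a lower restriction on $n$ in (6) is unavoidable.

**Theorem 5** There is a constant $\varepsilon_0>0$ such that $N_{\rm IFR}=\infty$ whenever $M\theta\ge3$, $0<\varepsilon\le\varepsilon_0$, $n\ge1$, and $(n+1)^{n+2}\le T$.

*Proof.* Let $A_0$ and $A_{n+1}$ be the top and bottom thirds of $[0,\theta)$. Cut the middle third into equal intervals $A_1,\dots,A_n$, numbered from the top. For $0\le i\le n$, set $q_{i,i+1}=1/n$ and $q_{i0}=1-1/n$. Set $q_{n+1,n+1}=1$, and use the row of $A_0$ as the entry row. Then $q_{ij}\le M|A_j|$.

Take $v_i=1/2$ for $i\le n$. Let $v_{n+1}$ be $1/2$ in one model and $3/4$ in the other. Both are monotone. No recorded run reaches $A_{n+1}$, so the data have the same law in both models for every $N$.

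If $k\ge T$, the first $k$ periods contain at least $n^{n+1}$ disjoint windows of length $n+1$. Whatever the stage at the start of a window, the chain $i_k$ is in $A_{n+1}$ at its end with probability at least $n^{-(n+1)}$. Thus $\mathbb P(i_k=n+1)\ge1-1/e$, and Lemma 6 applies with $s=(1-1/e)/4$. ∎

## 6 SUMMARY AND FUTURE RESEARCH

Under Assumptions 1–3, the run length needed to estimate the sensitivity of a control limit can be reduced from order $T$ to order $\log(T/\varepsilon)$. Throughout this range, (1) gives the exact worst-case price in replications. For IFR kernels, the budget $Nn$ is of order $\varepsilon^{-2}T(T/n)^{m-1}$. Shortening the runs therefore costs only a constant factor when $1\le M\theta<2$, and a power of $T/n$ when $M\theta\ge2$. The IFR property lowers the exponent from $4m-3$ to $m$ by preventing slowly changing features from being hidden in the state.

Several questions remain. The constants depend on $M$, and we have not tried to make them small. The estimator of Theorem 3 is defined by a minimization for which we give no efficient algorithm. For $m\ge3$ and fixed small accuracy, our results place the shortest usable run length between orders $\log T/\log\log T$ and $\log T$. Finally, our IFR examples start near the control limit and allow health to improve, so a prescribed initial state or a restricted form of progression may permit a smaller exponent.
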